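# Averaging over the Updates: A Short Analysis of Self-Bounded Prediction Suffix Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Dekel, Shalev-Shwartz and Singer gave an online algorithm that keeps a prediction suffix tree (PST) shallow while competing with every fixed PST. We give a simpler proof of their loss bound, for the same algorithm and under the same assumptions. The proof bounds the norms of three vectors that depend only on the run of the algorithm. It then averages the competitor's margin inequalities, with the step sizes as weights. It tracks no distance to the competitor and solves no quadratic inequality. It also gives better constants: $1+\sqrt5$ becomes $3$, and $2$ becomes $5/3$. A sharper form of the depth bound, whose proof the original paper omits, follows in a few lines.

## 1 Introduction

A prediction suffix tree forecasts the next symbol of a sequence from a context of variable length [9, 11]. A learner that stores every context it meets needs ever more memory. Dekel, Shalev-Shwartz and Singer [2] avoided this by truncating a passive-aggressive update [1] at an adaptively chosen depth. Their main theorem states that the resulting *self-bounded* algorithm competes with any fixed PST, however deep. Later work obtained mistake bounds for other update rules, namely the Perceptron [3] and Winnow [5]. Kim and Walder [6] extended the theorem of [2] to approximate matching, using the original method of proof.

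That method follows the squared distance between the learner and the competitor. On each round it subtracts an auxiliary square to isolate the competitor's loss, and it adds a correction for the competitor's deep nodes. Summing over the rounds leaves a quadratic inequality, whose root is then estimated.

In this paper we show that the competitor can be left out until the last step, where it enters linearly. The idea is that a learner with a large loss has found weights on the rounds, its own step sizes, which are spread out and under which the features correlate weakly with the labels. Under such weights no hypothesis can have both a small norm and a small loss.

The ingredients have precedents. Bounding the norm of the final hypothesis and summing margin inequalities is Novikoff's scheme for the Perceptron [8]; see [4, 7] for the inseparable case. Reading step sizes as dual variables is the viewpoint of [10], and our Thm. 1 can be seen as a dual-increase estimate of that kind. The Hilbert space view of PSTs, with truncation as a perturbation of the update, appears in [3]. The geometric tail estimate and the bound on the variable $P_t$ come from [2], and we prove both again. Our contribution is to obtain each term of the loss bound separately from one inequality that involves no competitor. No outside result is used.

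The setting is that of [2]. On round $t=1,\dots,T$ the learner sees $\mathbf x_t\in\mathbb R^n$ with $\|\mathbf x_t\|\le1$ and predicts $y_t\in\mathcal Y=\{-1,+1\}$. We write $\mathbf y_i^j$ for the string $y_i\cdots y_j$. A hypothesis $h=(\mathbf w,\mathcal T,g)$ consists of a vector $\mathbf w\in\mathbb R^n$, a suffix-closed set $\mathcal T\subseteq\mathcal Y^*$, and a function $g:\mathcal Y^*\to\mathbb R$ that vanishes outside $\mathcal T$. The depth of $\mathcal T$ is the length of its longest string. The hypothesis predicts the sign of

$$h(\mathbf x_t,\mathbf y_1^{t-1})=\mathbf w\cdot\mathbf x_t+\sum_{i=1}^{t-1}2^{-i/2}g(\mathbf y_{t-i}^{t-1})$$

and suffers the loss $\max\{0,\,1-y_th(\mathbf x_t,\mathbf y_1^{t-1})\}$. We put $\|g\|^2=\sum_{\mathbf s}g(\mathbf s)^2$.

Let $\ell_t$ be the learner's loss on round $t$. Let $\boldsymbol\ell^\star=(\ell_1^\star,\dots,\ell_T^\star)$ be the losses of a competitor $h^\star=(\mathbf w^\star,\mathcal T^\star,g^\star)$ with $\|g^\star\|<\infty$. All norms are Euclidean. The main theorem of [2], Thm. 2 there, states that the self-bounded algorithm satisfies

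$$\sum_{t:\ell_t>1/2}\ell_t^2\;\le\;\Big((1+\sqrt5)\,\|g^\star\|+2\,\|\mathbf w^\star\|+\sqrt2\,\|\boldsymbol\ell^\star\|\Big)^2. \tag{1}$$

In Sec. 2 we recall the algorithm and bound the norm of its final hypothesis. In Sec. 3 we deduce a stronger form of Eq. (1), and then the depth bound.

## 2 Learning PSTs of Arbitrary Depth

Fig. 1 gives the two algorithms of [2]. Both make a step of size $\tau_t$ and modify the tree down to depth $d_t$. We call $t$ an *update round* if $\tau_t>0$. On update rounds, both versions have $\ell_t=(\|\mathbf x_t\|^2+3)\tau_t$ and $d_t\ge j_t$.

---

**initialize:** $\mathbf w_1=\mathbf 0$, $\mathcal T_1=\{\epsilon\}$, $g_1\equiv0$, $P_0=0$

**for** $t=1,2,\dots$ **do**

1. Predict with $h_t=(\mathbf w_t,\mathcal T_t,g_t)$, observe $y_t$, and suffer the loss $\ell_t$.
2. Let $j_t$ be the length of the longest suffix of $\mathbf y_1^{t-1}$ in $\mathcal T_t$.
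3. Set $\tau_t=\ell_t/(\|\mathbf x_t\|^2+3)$ and $d_t=t-1$.
4. *(Self-bounded version only.)* If $\ell_t\le1/2$, set $\tau_t=0$ and $d_t=0$. Otherwise set $d_t=\max\{j_t,k_t\}$, where
$$k_t=\left\lceil 2\log_2\frac{2\tau_t}{\sqrt{P_{t-1}^2+\tau_t\ell_t}-P_{t-1}}\right\rceil .$$
In either case set $P_t=P_{t-1}+2\tau_t2^{-d_t/2}$.
5. To form $h_{t+1}$, add $y_t\tau_t\mathbf x_t$ to $\mathbf w_t$. For each suffix $\mathbf s$ of $\mathbf y_1^{t-1}$ with $1\le|\mathbf s|\le d_t$, insert $\mathbf s$ in the tree and add $y_t\tau_t2^{-|\mathbf s|/2}$ to $g_t(\mathbf s)$.

Figure 1: The unbounded-depth and self-bounded algorithms of [2].

---

We regard a hypothesis as the vector $h=(\mathbf w,g)$ in the Hilbert space $\mathbb R^n\times\ell^2(\mathcal Y^*)$. Its margin on round $t$ is then

$$y_th(\mathbf x_t,\mathbf y_1^{t-1})=\langle h,\mathbf z_t+\mathbf r_t\rangle .$$

Here $\mathbf z_t+\mathbf r_t$ has $y_t\mathbf x_t$ as its $\mathbb R^n$ component, the entry $y_t2^{-|\mathbf s|/2}$ at each nonempty suffix $\mathbf s$ of $\mathbf y_1^{t-1}$, and zeros elsewhere. The *discarded part* $\mathbf r_t$ consists of the entries at strings longer than $d_t$, and the *retained part* $\mathbf z_t$ is the rest. Step 5 and the identity $\sum_{i>d}2^{-i}=2^{-d}$ give

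$$h_{t+1}=h_t+\tau_t\mathbf z_t,\qquad \|\mathbf z_t\|^2\le\|\mathbf x_t\|^2+1,\qquad \|\mathbf r_t\|\le2^{-d_t/2}. \tag{2}$$

We summarize a run by

$$\boldsymbol\tau=(\tau_1,\dots,\tau_T),\qquad S=\sum_{t=1}^T\tau_t,\qquad L=\sum_{t=1}^T\tau_t\ell_t,\qquad \mathbf r=\sum_{t=1}^T\tau_t\mathbf r_t .$$

Since $\ell_1=1$, both $S$ and $L$ are positive.

**Theorem 1.** *On any input and output streams, both algorithms in Fig. 1 satisfy*

$$\|h_{T+1}\|^2+L+2\|\boldsymbol\tau\|^2\;\le\;2S .$$

*Proof.* On an update round $d_t\ge j_t$, so $\mathbf r_t$ is supported outside $\mathcal T_t$, where $g_t$ vanishes. Hence $\langle h_t,\mathbf z_t\rangle$ is the full margin, $1-\ell_t$. Eq. (2) also gives $\tau_t\|\mathbf z_t\|^2\le\ell_t-2\tau_t$. Therefore

$$\|h_{t+1}\|^2-\|h_t\|^2\;=\;2\tau_t(1-\ell_t)+\tau_t^2\|\mathbf z_t\|^2\;\le\;2\tau_t-\tau_t\ell_t-2\tau_t^2 .$$

On all other rounds both sides are zero. Sum over $t$ and use $h_1=0$. $\square$

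## 3 Loss and Depth of Self-Bounded PSTs

We now turn to the self-bounded algorithm, whose update rounds are those with $\ell_t>1/2$. Since $3<1+\sqrt5$ and $5/3<2$, the next theorem implies Eq. (1).

**Theorem 2.** *Run the self-bounded algorithm on any $\mathbf x_1,\dots,\mathbf x_T\in\mathbb R^n$ with $\|\mathbf x_t\|\le1$ and any $y_1,\dots,y_T\in\{-1,+1\}$. For every hypothesis $h^\star=(\mathbf w^\star,\mathcal T^\star,g^\star)$ with $\|g^\star\|<\infty$ and loss vector $\boldsymbol\ell^\star$,*

$$\sum_{t:\ell_t>1/2}\ell_t^2\;\le\;4L\;\le\;B^2,\qquad\text{where}\quad B=3\,\|g^\star\|+\tfrac53\,\|\mathbf w^\star\|+\sqrt2\,\|\boldsymbol\ell^\star\| .$$

*Proof.* On an update round $\ell_t\le4\tau_t$. Multiplying by $\ell_t$ and summing gives the first inequality of the theorem. Multiplying by $\tau_t$ and summing gives $L\le4\|\boldsymbol\tau\|^2$.

On an update round, the condition $d_t\ge k_t$ says that $2\tau_t2^{-d_t/2}\le\sqrt{P_{t-1}^2+\tau_t\ell_t}-P_{t-1}$, that is, $P_t^2\le P_{t-1}^2+\tau_t\ell_t$. On other rounds $P_t=P_{t-1}$. Thus $P_T^2\le L$, and by the triangle inequality

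$$\|\mathbf r\|\;\le\;\sum_t\tau_t2^{-d_t/2}\;=\;\tfrac12P_T\;\le\;\tfrac12\sqrt L .$$

We now use Thm. 1 three times, together with these two facts and $a^2+b^2\ge2ab$:

$$\begin{aligned}
2S&\;\ge\;\|h_{T+1}\|^2+\tfrac32L\;\ge\;\sqrt{6L}\;\|h_{T+1}\|,\\
2S&\;\ge\;\tfrac32L\;\ge\;3\sqrt L\;\|\mathbf r\|,\\
2S&\;\ge\;2\|\boldsymbol\tau\|^2+L\;\ge\;\sqrt{8L}\;\|\boldsymbol\tau\| .
\end{aligned} \tag{3}$$

It remains to bring in the competitor. The definition of its loss gives $1\le\langle h^\star,\mathbf z_t+\mathbf r_t\rangle+\ell_t^\star$. Multiply by $\tau_t$ and sum over $t$. Then apply the Cauchy–Schwarz inequality and Eq. (3), noting that $\mathbf r$ has no $\mathbb R^n$ component:

$$S\;\le\;\langle h^\star,h_{T+1}\rangle+\langle h^\star,\mathbf r\rangle+\boldsymbol\ell^\star\cdot\boldsymbol\tau\;\le\;\frac{2S}{\sqrt L}\left(\frac{\|h^\star\|}{\sqrt6}+\frac{\|g^\star\|}{3}+\frac{\|\boldsymbol\ell^\star\|}{\sqrt8}\right). \tag{4}$$

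Cancel $S$. Since $\|h^\star\|\le\|\mathbf w^\star\|+\|g^\star\|$ and $4/\sqrt6<5/3$, we obtain $2\sqrt L\le B$. $\square$

Every prediction mistake has $\ell_t\ge1$, so the algorithm makes at most $B^2$ mistakes.

The same averaging recovers the bound of [2, Thm. 1] for the unbounded-depth algorithm, where $\mathbf r=0$. Put $N=(\|h_{T+1}\|^2+2\|\boldsymbol\tau\|^2)^{1/2}>0$. Our Thm. 1 gives $S\ge N\sqrt L$. The first inequality of Eq. (4) and Cauchy–Schwarz give $S\le N(\|h^\star\|^2+\frac12\|\boldsymbol\ell^\star\|^2)^{1/2}$. Hence $\sum_t\ell_t^2\le4L\le4\|h^\star\|^2+2\|\boldsymbol\ell^\star\|^2$.

Our last theorem shows that $B$ also controls the memory of the self-bounded algorithm.

**Theorem 3.** *In the setting of Thm. 2, for all $1\le t\le T+1$,*

$$\operatorname{depth}(\mathcal T_t)\;\le\;5+2\log_2B .$$

*Proof.* Let $t\le T$ be an update round. Summing $P_i^2-P_{i-1}^2\le\tau_i\ell_i$ over $i<t$ shows that $P_{t-1}^2+\tau_t\ell_t\le L$. Rationalizing the denominator and using $\ell_t>1/2$, we get

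$$\frac{2\tau_t}{\sqrt{P_{t-1}^2+\tau_t\ell_t}-P_{t-1}}\;=\;\frac{2\left(\sqrt{P_{t-1}^2+\tau_t\ell_t}+P_{t-1}\right)}{\ell_t}\;\le\;8\sqrt L\;\le\;4B .$$

Thus $k_t\le1+2\log_2(4B)=5+2\log_2B$. Since $j_t\le\operatorname{depth}(\mathcal T_t)$, the depth after the update is at most $\max\{\operatorname{depth}(\mathcal T_t),k_t\}$. Other rounds leave the tree unchanged. Finally, $\mathcal T_1$ has depth $0$, which satisfies the bound because $B\ge\ell_1=1$. $\square$

The bound stated in [2, Thm. 3] is $9+2\log_2(C+1)$, where $C=2\|g^\star\|+\|\mathbf w^\star\|+\|\boldsymbol\ell^\star\|/\sqrt2$. Since $B\le2C$, our bound is at most $7+2\log_2C$ and therefore implies it. The tree is binary, so it always has fewer than $64B^2$ nodes.
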